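# One Positive Decision Can Make CDCL with Phase Saving Exponential on Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lynch and Miner showed that CDCL with suitable trigger instantiation runs in polynomial time on 2SAT clauses, and on Horn clauses if every decision sets an atom to false. We show that the condition on decisions cannot be removed. Take a solver without preprocessing that uses first-UIP learning, backjumping, queue-based propagation and phase saving. Let it use VMTF, or exact VSIDS with any fixed decay factor, and bump every atom met in conflict analysis. We construct a satisfiable set of $O(n)$ Horn clauses, of at most three literals each, on which this solver needs more than $2^n$ conflicts if its first decision sets one designated atom to true. This holds for every restart policy, and for every deletion policy that keeps the current reasons and the newest learned clause.

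We then determine how far the polynomial bound extends when decisions are negative and their order is arbitrary. We consider classes of bounded width that are defined by the numbers of positive and negative literals and are closed under subclauses. The bound holds exactly for subclasses of Horn clauses, of 2SAT clauses, and of positive implicative hitting set clauses. Every other such class has exponential runs.

## 1 Introduction

An SMT solver handles quantified axioms by passing ground instances to a CDCL SAT solver. To prove that it decides a theory in polynomial time, one must bound both the number of instances and the work of the SAT solver. Lynch and Miner [11] give such bounds for saturated theories with a polynomial ordering, when all clauses are Horn or all clauses have at most two literals.

Their proof for Horn clauses assumes that every decision is negative. This looks like a convenience. Horn satisfiability is decidable in linear time [7], and unit propagation detects every inconsistent partial assignment. So a solver working on Horn clauses never makes a decision inside an unsatisfiable subproblem. We show that the assumption is nevertheless essential. The following example shows where work can be lost.

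**Example 1.**
$$u\wedge x\to a,\qquad u\wedge y\to a,\qquad u\wedge a\to g,\qquad \neg a\vee\neg g$$

Suppose the solver decides $x$, then an unrelated atom $z$, and then $u$. It finds a conflict, learns $\neg u\vee\neg x$, and backjumps over $z$, although nothing was wrong with $z$. Another backjump may later remove $x$ in the same way. If the solver then decides $y$ and $u$, it must find the conflict again.

With $n$ pairs like $x,y$, there are $2^n$ contexts in which a conflict can be repeated. The difficulty is to make a standard decision heuristic visit all of them. Phase saving remembers that $u$ was false, a high activity score brings $x$ straight back, and a restart may erase the context at any moment.

We construct a set of $O(n)$ Horn clauses that overcomes these obstacles. It contains a designated atom $p_*$. Consider four solvers on this set.

1. DPLL with unit propagation and chronological backtracking has $O(n)$ conflicts, whatever it decides.
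2. CDCL with any fixed order of the atoms, fixed decision values, and no restarts or deletion has $O(n^2)$ conflicts.
3. CDCL with VSIDS or VMTF, phase saving, and all initial values false has no conflicts.
4. The solver in item 3 has more than $2^n$ conflicts if its first decision sets $p_*$ to true.

Item 4 is our main result (Theorem 1). It also holds if every decision is positive. It assumes first-UIP learning, queue-based propagation, bumping of all atoms met in conflict analysis, and no preprocessing. VSIDS scores are exact, and the constant in $O(n)$ depends on the decay factor. Restarts and later tie-breaking are arbitrary. Any learned clause may be deleted, except for the newest one and the current reasons.

Reversing all signs shows that the solver of [11], with its negative decisions, has exponential runs on dual Horn clauses. This is the main step in a classification (Theorem 2). Among bounded-width classes defined by the signs of literals and closed under subclauses, there are exactly three kinds on which every run of that solver is polynomial. Two are the Horn and 2SAT classes of [11]. The third consists of positive clauses, binary implications and negative unit clauses.

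Section 2 gives definitions, and Section 3 describes the solver. Section 4 constructs the clauses, and Section 5 proves the lower bound. Section 6 contains the upper bounds and the classification. Section 7 discusses related work, and Section 8 lists limitations and open questions.

## 2 Preliminaries

Clauses are ground unless we say otherwise. A *clause* is a set of literals with no complementary pair. It has *shape* $(\pi,\nu)$ if it has $\pi$ positive and $\nu$ negative literals. It is *Horn* if $\pi\le1$, and *dual Horn* if $\nu\le1$. We write $x_1\wedge\dots\wedge x_m\to y$ for $\neg x_1\vee\dots\vee\neg x_m\vee y$. The $x_i$ form the *body* of this clause, and $y$ is its *head*.

An *interpretation* is a consistent set of literals, so it may leave atoms undefined. A clause is *true* in an interpretation if one of its literals is true, and *false* if all of them are false. It is *unit* if one literal is undefined and the others are false. An interpretation is *closed* for a set of clauses $G$ if no clause of $G$ is unit or false in it. Equivalently, every clause is true or has two undefined literals.

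We will use two standard facts.

**Lemma 1.** *Let $I$ be closed for $G$.*

1. *If $M\subseteq I$, then no clause of $G$ is false in $M$. If a clause of $G$ is unit in $M$, its undefined literal belongs to $I$.*
2. *If $G$ is Horn, then making all undefined atoms false extends $I$ to a model of $G$.*

*Proof.* A clause with two literals undefined in $I$ is neither unit nor false in $M$. Any other clause has a literal in $I$, and that literal is not false in $M$. This proves (1). For (2), one of any two literals in a Horn clause is negative. ∎

## 3 Inference System

A state consists of a set of clauses $G$ and a list of literals $M$, called the *trail*. Initially $G$ is the input and $M$ is empty. The *level* of an assigned atom is the number of decisions in $M$ up to and including its assignment. A *run* is a sequence of applications of the following rules.

**Decide:** If $M$ is closed for $G$ and $x$ is undefined, append $x$ or $\neg x$ as a decision.

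**Propagate:** If $C\in G$ is unit in $M$, append its undefined literal. We call $C$ the *reason* for that literal.

**Learn:** If $C\in G$ is false in $M$ and $M$ contains a decision, do the following.

1. While $C$ has at least two literals of the current level, take the one falsified last, and replace $C$ by its resolvent with the corresponding reason.
2. Add the resulting clause to $G$.
3. Cut $M$ to a prefix that falsifies all the lower-level literals of this clause and contains no decision after the last of them. If there are no such literals, the prefix contains no decision.

**Succeed:** Halt if all atoms are defined and no clause is false.

**Fail:** Halt if a clause is false and $M$ contains no decision.

**Restart:** Make $M$ empty.

**Forget:** Remove a learned clause that is neither the newest learned clause nor a reason for a literal in $M$.

Learn is first-UIP learning with backjumping. Its last step permits both the usual cut, at the end of a level, and the slightly earlier cut of [11]. We call each application of Learn a *conflict*. An atom is *bumped* in a conflict if it occurs in the false clause or in a reason used in step 1. We write $B_t$ for the set of atoms bumped in conflict $t$, and put $B_t=\emptyset$ for $t\le0$.

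A run is *basic* if it uses neither Restart nor Forget. A *negative run* is a basic run in which all decisions are negative. These are the ground derivations of [11], with the usual convention that a false clause at level 0 ends the run.

The rules leave many choices open. The next three definitions describe how solvers commonly make them.

**Definition 1.** A run uses *queue propagation* if, after each decision, the literals of the new level are *processed* in trail order, as follows.

1. While $\ell$ is processed, Propagate and Learn are applied only to clauses containing its complement $\bar\ell$.
2. Consider the clauses containing $\bar\ell$ in which all literals but at most one are falsified by $\ell$ and earlier literals. Unless a conflict occurs, the processing of $\ell$ continues until all these clauses are true.
3. No other rule is applied until a conflict occurs or all literals have been processed.

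This describes the usual watched-literal loop, in which a literal is assigned when it enters the queue. The order in which clauses are visited is arbitrary.

**Definition 2.** A run *keeps true values* if Decide never makes an atom false when its most recent value was true.

Phase saving [14] gives a decided atom its most recent value, so it keeps true values. So does a run in which all decisions are positive.

**Definition 3.** A *heuristic* gives a strict partial order $\succ_t$ on atoms after each conflict $t\ge1$. We read $x\succ_t y$ as "$x$ is ahead of $y$". Until the next conflict, Decide must choose an atom that has no undefined atom ahead of it. The heuristic has *memory* $K$ if the following hold.

- **(H1)** If $x\in B_t$, $y\notin B_t$, and $y$ belongs to at most one of $B_{t-K+1},\dots,B_t$, then $x\succ_t y$.
- **(H2)** If $x\succ_t y$, and either $x\in B_{t+1}$ or $y\notin B_{t+1}$, then $x\succ_{t+1}y$.

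VMTF keeps the atoms in a list and moves the bumped atoms to the front, preserving their relative order. VSIDS with decay factor $0<\delta<1$ puts $x$ ahead of $y$ when $\alpha_t(x)>\alpha_t(y)$, where
$$\alpha_t(x)=\sum_{\tau\le t,\;x\in B_\tau}\delta^{\,t-\tau}.$$
See [4, 12] for these heuristics and their variants.

**Proposition 1.** *VMTF has memory $1$. VSIDS has memory $K$ whenever $\delta^K<(1-\delta)^2$.*

*Proof.* The claim for VMTF is immediate. For VSIDS, the hypotheses of (H1) give $\alpha_t(x)\ge1$ and $\alpha_t(y)\le\delta+\delta^K/(1-\delta)<1$. The hypotheses of (H2) give $\alpha_{t+1}(x)-\alpha_{t+1}(y)\ge\delta(\alpha_t(x)-\alpha_t(y))>0$. ∎

For example, VSIDS with $\delta=0.95$ has memory $117$.

## 4 The Horn Clauses

Fix $K,n\ge1$ and let $L=K+3$. Our clauses act as a recursive program that visits every binary string of length at most $n$. Each conflict executes one instruction, and the decisions on the trail hold the current string.

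An *instruction* is a triple $u=(j,\sigma,k)$ with $0\le j\le n$, $\sigma\in\{0,1,2\}$ and $1\le k\le L$, where $\sigma=2$ if $j=n$. We call $j$ its *depth* and $k$ its *position*. There are three kinds of atoms.

1. The *rails* are $r_i^0$ and $r_i^1$ for $1\le i\le n$. We call $i$ their *index*. A binary string $s=\beta_1\cdots\beta_j$ is represented by the list $R(s)=r_1^{\beta_1},\dots,r_j^{\beta_j}$.
2. For $1\le k\le L$, *wire* $k$ consists of the atoms $w_0^k,\dots,w_n^k$. Wire numbers are taken modulo $L$.
3. Each instruction $u$ has *local atoms* $p_u,h_u,a_u,b_u,c_u,e_u,f_u,g_u$.

The instruction $(j,\sigma,k)$ is *marking* if $\sigma<2$ and $k\in\{L-2,L\}$. It then *marks* the rail $r_{j+1}^\sigma$. The instruction $(j,2,L)$ is *returning* if $j\ge1$. A returning instruction has two local atoms $e_u^0,e_u^1$ in place of $e_u$. All other instructions are *plain*.

Successors are defined as follows.

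- For $k<L$, the successor of $(j,\sigma,k)$ is $(j,\sigma,k+1)$.
- For $\sigma<2$, the successor of $(j,\sigma,L)$ is $(j+1,0,1)$ if $j+1<n$, and $(n,2,1)$ otherwise.
- A returning instruction $(j,2,L)$ has two successors, $v_\beta=(j-1,\beta+1,1)$ for $\beta\in\{0,1\}$.
- The successor of $(0,2,L)$ is $(0,0,1)$. This choice plays no role.

**Definition 4.** The set $F_{K,n}$ contains the *wire clauses*
$$w_i^k\wedge r_i^\beta\to w_{i-1}^k\qquad(1\le i\le n,\ 1\le k\le L,\ \beta\in\{0,1\}).$$
It also contains the following clauses for each instruction $u$ of depth $j$ and position $k$, with successor $v$.

- **(F1)** $p_u\to h_u$, $\;h_u\to a_u$, and $a_u\to b_u$.
- **(F2)** $h_u\wedge b_u\to w_j^k$ and $b_u\wedge w_0^k\to c_u$.
- **(F3)** One of the following:
  - $c_u\to e_u$, if $u$ is plain;
  - $h_u\wedge c_u\to r$ and $c_u\wedge r\to e_u$, if $u$ marks $r$;
  - $c_u\wedge r_j^\beta\to e_u^\beta$ for $\beta\in\{0,1\}$, if $u$ is returning.
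- **(F4)** $h_u\wedge e_u\to p_v$ and $e_u\wedge p_v\to f_u$. A returning instruction has these two clauses for each $\beta$, with $e_u^\beta$ and $v_\beta$ in place of $e_u$ and $v$.
- **(F5)** $h_u\wedge f_u\to g_u$ and $\neg f_u\vee\neg g_u$.
- **(F6)** $x\to h_u$ for every local atom $x$ of $u$ other than $p_u$ and $h_u$.

The designated atom is $p_*=p_{(0,0,1)}$.

There are $O(Kn)$ clauses, with shapes $(1,1)$, $(1,2)$ and $(0,2)$. Making every atom false satisfies them. Inspection of (F1)–(F6) gives one more property.

**(P)** *Every clause of instruction $u$ contains two different local atoms of $u$, at least one of them negatively.*

Here is the intended behavior. Deciding $p_u$ sends a signal down a wire, through the rails of the current string. The signal then makes the marked rail, if any, and $p_v$ true, and ends in a conflict at (F5). This conflict bumps $p_v$ and leaves it with saved value true. The clauses (F1) delay $v$, so that its own conflict does not come first. A rail is marked twice so that it is decided before $p_v$. The wires are used in rotation so that only rails are bumped often.

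We now list the instructions in the order in which they will be executed. The *segment* $[s,\sigma]$ is the sequence of pairs $((|s|,\sigma,k),s)$ for $k=1,\dots,L$. Define
$$\mathit{Visit}(s)=\begin{cases}[s,0]\;\mathit{Visit}(s0)\;[s,1]\;\mathit{Visit}(s1)\;[s,2]&\text{if }|s|<n,\\ [s,2]&\text{if }|s|=n.\end{cases}$$
For the empty string $\epsilon$, write $\mathit{Visit}(\epsilon)=(u_1,s_1),\dots,(u_T,s_T)$. We call $(u_t,s_t)$ *step* $t$. There are $T=L(2^{n+2}-3)$ steps.

**Example 2.** For $n=2$ the segments are
$$[\epsilon,0]\,[0,0]\,[00,2]\,[0,1]\,[01,2]\,[0,2]\,[\epsilon,1]\,[1,0]\,[10,2]\,[1,1]\,[11,2]\,[1,2]\,[\epsilon,2].$$
Each instruction of depth 2 is executed four times, with a different string each time.

The following facts come directly from the definition.

- **(S1)** No pair $(u,s)$ occurs twice.
- **(S2)** The position of $u_t$ is congruent to $t$ modulo $L$, and $u_{t+1}$ is the successor of $u_t$. If $u_t$ is returning, it is the successor $v_\beta$ where $\beta$ is the last bit of $s_t$.
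- **(S3)** The segment after $[s,\sigma]$ has string $s\sigma$ if $\sigma<2$. If $\sigma=2$ and $s\ne\epsilon$, its string is $s$ without the last bit.

## 5 Lower Bound Proof

Throughout this section we fix a run on $F_{K,n}$ that uses queue propagation, keeps true values, and follows a heuristic with memory $K$. We will show that conflict $t$ executes step $t$.

For $t<T$, let $u=u_t$ have depth $j$ and position $k$, and let $v=u_{t+1}$. The *chain* of step $t$ is the list
$$Z_t=p_u,\;h_u,\;a_u,\;b_u,\;w_j^k,\dots,w_0^k,\;c_u,\;r,\;e_u,\;p_v,\;f_u.$$
Here $r$ is the rail marked by $u$, and is omitted if $u$ is not marking. If $u$ is returning, $e_u$ stands for $e_u^\beta$, where $\beta$ is the last bit of $s_t$.

**Definition 5.** Conflict $t$ is *regular* if

1. it learns the clause $C_t=\neg h_u\vee\bigvee_{x\in R(s_t)}\neg x$,
2. $B_t=(Z_t\setminus\{p_u\})\cup\{g_u\}\cup R(s_t)$, and
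3. all atoms of $B_t$, except possibly $g_u$, are true when it occurs.

By (S2), regular conflicts bump an atom other than a rail only at times in one residue class modulo $L$. So such an atom is bumped at most once in any $L$ consecutive regular conflicts.

If $u_t$ is not marking, we call the rails of index $|s_t|+1$ *spare* at step $t$. If $u_t$ is marking, no rail is spare. A list of atoms is *leading* in an order if each member is ahead of every atom other than itself and the earlier members.

The first lemma describes the order just before step $t$.

**Lemma 2.** *Let $2\le t\le T$, and suppose that conflicts $1,\dots,t-1$ are regular.*

1. *$R(s_t)\subseteq B_{t-1}$, and every other rail in $B_{t-1}$ is spare at step $t$.*
2. *In $\succ_{t-1}$, the atom $p_{u_t}$ is ahead of every atom that is neither in $B_{t-1}$ nor spare at step $t$.*
3. *Both $R(s_{t-1})$ and $R(s_t)$ are leading in $\succ_{t-1}$.*

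*Proof.* By (S3), either $s_t$ is a prefix of $s_{t-1}$, or $R(s_t)$ is $R(s_{t-1})$ followed by the rail marked by $u_{t-1}$. So $R(s_t)\subseteq B_{t-1}$.

Let $y$ be a rail that is not in $R(s_t)$ and is not spare. We claim that $y\notin B_{t-1}$, and that $y$ belongs to at most one of $B_{t-K},\dots,B_{t-1}$.

Suppose $u_t$ is not marking. The last $K$ conflicts belong to the current segment or the one before it. By (S3), every rail bumped in these segments is in $R(s_t)$ or has index $|s_t|+1$. So these conflicts do not bump $y$. Now suppose $u_t$ is marking. Its position is $K+1$ or $K+3$, so the last $K$ conflicts belong to the current segment. At most one of them executes a marking instruction, and conflict $t-1$ does not. This proves the claim and (1).

Atoms other than rails are also bumped at most once in the last $K$ conflicts. Since $p_{u_t}\in B_{t-1}$, (H1) gives (2).

For (3), we show by induction on $\tau\le t-1$ that $R(s_\tau)$ and $R(s_{\tau+1})$ are leading in $\succ_\tau$. For $\tau=1$ both lists are empty. For $\tau>1$, the list $R(s_\tau)$ is leading in $\succ_{\tau-1}$ and is contained in $B_\tau$. By (H2) it is leading in $\succ_\tau$, and so are its prefixes.

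The remaining case is that $R(s_{\tau+1})$ is $R(s_\tau)$ followed by a rail $r$. Then $u_\tau$ has position $L$, and $r\in B_{\tau-2}\cap B_\tau$. We must show that $r\succ_\tau y$ for every atom $y\notin R(s_{\tau+1})$. Note that this segment bumps no rail outside $R(s_{\tau+1})$.

- If $y\notin B_\tau$, then $y$ is bumped at most once in the segment, and (H1) gives $r\succ_\tau y$.
- If $y\in B_\tau$, then $y$ is not a rail, so $y\notin B_{\tau-2}\cup B_{\tau-1}$. By (H1), $r\succ_{\tau-2}y$. Two applications of (H2) give $r\succ_\tau y$. ∎

Next we describe the trails that occur between conflicts. At step $t$, a trail *blocks* an instruction $u$ if there is a $\tau<t$ such that $u=u_\tau$ and all rails of $R(s_\tau)$ are true in the trail.

**Definition 6.** Let $k$ be the position of $u_t$. A trail is *quiet* for step $t$ if the following hold.

- **(Q1)** Its list of decisions is a prefix of $R(s_t)$, or it is $R(s_t)$ followed by further decisions. Each further decision assigns a spare rail or makes an atom of wire $k-1$ true.
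- **(Q2)** Each propagated literal is either
  - an atom of wire $k-1$ that comes after a decision on that wire, or
  - the negation of a local atom of an instruction blocked by the preceding part of the trail.

In a quiet trail, rails are assigned only by decisions, no wire atom is false, and no local atom is true.

The next lemma says that old learned clauses do not disable the two instructions we are about to use.

**Lemma 3.** *Let $t<T$ and let $M$ be quiet for step $t$. If $\tau<t$ and $u_\tau\in\{u_t,u_{t+1}\}$, then $R(s_\tau)$ contains a rail that is neither true in $M$ nor marked by $u_t$. Consequently, all local atoms of $u_t$ and $u_{t+1}$ are undefined in $M$.*

*Proof.* Let $u_\tau=u_{t'}$ with $t'\in\{t,t+1\}$. The strings $s_\tau$ and $s_{t'}$ have the same length, and they differ by (S1). So it suffices to show that $R(s_{t'})$ contains every rail of index at most $|s_{t'}|$ that is true in $M$ or marked by $u_t$.

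If $s_{t'}$ is a prefix of $s_t$, this follows from (Q1). Otherwise $u_t$ is marking, no rail is spare, and $R(s_{t'})$ is $R(s_t)$ followed by the marked rail. Again it follows from (Q1).

Thus neither instruction is blocked, and (Q2) gives the last statement. ∎

We can now show that the heuristic leads the solver to the next instruction.

**Lemma 4.** *Let $2\le t<T$. Suppose that conflicts $1,\dots,t-1$ are regular, and that conflict $t-1$ leaves a trail that is quiet for step $t$. Then the trail stays quiet until Decide makes $p_{u_t}$ true. Before that happens, there is no further conflict and the run does not halt.*

*Proof.* Restart and Forget preserve quietness. We first examine each kind of clause under a quiet trail.

- A wire clause has a head that is not false. So it can only propagate its head, and only if another atom of the same wire is true.
- By (P), a clause of an instruction $u$ contains a literal $\neg x$ with $x$ local to $u$. This literal is not false, so it is the only one the clause can propagate. If that happens, the literal on a second local atom of $u$ is false. No local atom is true, so this second atom is false. Hence $u$ is already blocked.
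- In a learned clause $C_\tau$, the literal $\neg h_{u_\tau}$ is not false. The clause can only propagate that literal, and then $u_\tau$ is blocked.

So no clause is false, and Propagate preserves quietness. By Lemma 3, $p_{u_t}$ is undefined, so the run cannot halt.

It remains to consider Decide. The rails and wire atoms of $B_{t-1}$, and the atom $p_{u_t}$, were true at conflict $t-1$. Propagation from a quiet trail never makes them false. Since the run keeps true values, every decision on one of them is positive.

Let $R$ be the longer of $R(s_{t-1})$ and $R(s_t)$. It has the other list as a prefix. By Lemma 2, it is leading and is contained in $B_{t-1}$.

**Case 1:** Some rail of $R$ is undefined. Decide must choose the first such rail, and makes it true. This is either the next rail of $R(s_t)$, or a spare rail that follows all of $R(s_t)$. So (Q1) is preserved.

**Case 2:** All rails of $R$ are true. The newest learned clause $C_{t-1}$ is still in $G$, and the trail is closed. So $h_{u_{t-1}}$ is false. By (F6), so are the other local atoms of $u_{t-1}$ in $B_{t-1}$.

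Since $p_{u_t}$ is undefined, Lemma 2 shows that the chosen atom is spare or belongs to $B_{t-1}$. An undefined atom of $B_{t-1}$ is a spare rail, an atom of the wire used at step $t-1$, or $p_{u_t}$. So the decision preserves (Q1) or makes $p_{u_t}$ true. ∎

The last lemma shows that deciding $p_{u_t}$ executes the instruction. This is where we need queue propagation.

**Lemma 5.** *Let $1\le t<T$, and suppose that exactly $t-1$ conflicts have occurred, all regular. Suppose that Decide appends $p_{u_t}$ to a trail $M$ that is quiet for step $t$. Then the resulting propagation ends in a regular conflict, which leaves a trail that is quiet for step $t+1$.*

*Proof.* Let $u=u_t$ have depth $j$ and position $k$, and let $v=u_{t+1}$. Instruction $v$ uses wire $k+1$. Since $L\ge4$, the wires $k-1$, $k$ and $k+1$ are distinct. By quietness and Lemma 3, all atoms of $Z_t$ are undefined in $M$.

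**Step 1: A bound on propagation.** Define an interpretation $I$ as follows.

- The true atoms are those true in $M$, those of wire $k-1$, those of $Z_t$, and $h_v$ and $a_v$.
- The undefined atoms are $g_u$, $b_v$, and those of wire $k+1$.
- All other atoms are false.

Then $M\cup\{p_u\}\subseteq I$. Let $G'$ be $G$ without the clause $a_v\to b_v$ and the two clauses (F5) of $u$. We check that $I$ is closed for $G'$.

- Each clause of wire $k+1$ has two undefined literals. The clauses of wire $k$ are true, because exactly $w_0^k,\dots,w_j^k$ are true on that wire. Every other wire is entirely true or entirely false, so its clauses are true.
- The clauses of instructions other than $u$ and $v$ are true by (P).
- The clauses of $u$ in $G'$ have true heads, except on the unused branch of a returning instruction. Each clause of that branch has a false atom in its body.
- The clauses (F2) of $v$ have two undefined literals. Its clauses (F3), (F4) and (F5) each contain the negation of a false local atom. Its other clauses in $G'$ have head $h_v$ or $a_v$.
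- A learned clause $C_\tau$ is true if $u_\tau\notin\{u,v\}$, because $h_{u_\tau}$ is false. Otherwise it is true by Lemma 3.

**Step 2: The reasons.** Let $z$ be an atom that comes after $h_u$ in $Z_t$. By inspection, exactly one clause has head $z$ and a body that is true in $I$. Call it $D_z$. For the wire clauses, uniqueness holds because $R(s_t)$ contains all the true rails of index at most $j$. The body of $D_z$ contains the predecessor of $z$ in $Z_t$. Any other atom in the body is a rail of $R(s_t)$ or an earlier atom of $Z_t\setminus\{p_u\}$.

Consider the period from the decision until a conflict occurs, the processing of $a_v$ begins, or all literals have been processed. We claim that the following hold throughout it.

- (a) Every literal on the trail, other than one on $g_u$, belongs to $I$.
- (b) The atoms of $Z_t$ become true in the listed order. The reason for $h_u$ is $p_u\to h_u$, and the reason for each later atom $z$ is $D_z$. The atoms $h_v$ and $a_v$ can become true only through $p_v\to h_v$ and $h_v\to a_v$.
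- (c) The atom $g_u$ is assigned only after $f_u$ is true.

We use induction on the propagation steps. The clause $a_v\to b_v$ is not used, since that would require processing $a_v$ or $\neg b_v$, and $b_v$ is undefined by (a).

While $g_u$ is undefined, the clauses (F5) of $u$ can only assign $g_u$, and only when $f_u$ is true. Once $g_u$ is defined, all their atoms are defined.

The only clause of $G'$ containing $g_u$ is $g_u\to h_u$, and it is true by the time $g_u$ is assigned. We may therefore ignore $g_u$ and apply Lemma 1(1) to $G'$. This preserves (a), and shows that no clause of $G'$ becomes false.

By (a), the reason for $z$ can only be $D_z$, and the reason for $a_v$ can only be $h_v\to a_v$. A clause (F6) cannot be the reason for $h_u$ or $h_v$, since its body does not become true before its head. This preserves (b) and proves the claim. In particular, a conflict in this period must be on a clause (F5) of $u$.

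**Step 3: The conflict occurs.** Suppose there is no conflict in this period. When the processing of an atom of $Z_t$ finishes, the next atom is true. So $f_u$ is true when the processing of $p_v$ finishes. The atom $a_v$ can be assigned only while $h_v$ is processed, and $h_v$ comes after $p_v$ on the trail. Hence $f_u$ is processed before $a_v$.

When the processing of $f_u$ finishes, both clauses (F5) of $u$ are true. This is impossible, because $h_u$ and $f_u$ are true.

**Step 4: The learned clause.** One clause (F5) of $u$ is false, and the other is the reason for the literal on $g_u$. The first resolvent is therefore $\neg h_u\vee\neg f_u$.

The analysis then resolves with the clauses $D_z$, moving backwards along $Z_t$. Each of them introduces the negation of the preceding atom, and $\neg h_u$ stays in the clause. So there are at least two literals of the current level until $h_u\to a_u$ has been used. The lower-level literals collected on the way are the negations of the rails of $R(s_t)$. The result is $C_t$, and the conflict is regular.

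**Step 5: The new trail.** Learn leaves a prefix of $M$ whose decisions are exactly $R(s_t)$. By (Q2), this prefix contains no wire atom. Instructions blocked at step $t$ are also blocked at step $t+1$, so (Q2) holds for step $t+1$.

If $u$ is not returning, then $R(s_t)$ is a prefix of $R(s_{t+1})$. If $u$ is returning, then $R(s_t)$ is $R(s_{t+1})$ followed by one rail. That rail is spare, because $v$ has position 1 and so is not marking. In both cases (Q1) holds. ∎

**Theorem 1.** *Let $K,n\ge1$. The set $F_{K,n}$ is satisfiable and consists of $O(Kn)$ Horn clauses with at most three literals each. Consider any run on it that uses queue propagation, keeps true values, and follows a heuristic with memory $K$. If its first decision makes $p_*$ true, then it cannot halt until it has had more than $2^n$ conflicts. The run may use Restart and Forget.*

*Proof.* There are no unit clauses, so the first decision is made on the empty trail, which is quiet for step 1. Apply Lemma 5 for $t=1$, and then Lemmas 4 and 5 for $t=2,\dots,T-1$. The run cannot halt before conflict $T-1$, and $T-1>2^n$. ∎

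All literals of $C_t$ but one are negations of decisions. So minimizing learned clauses by resolution with reasons would not change them.

The first atom need not be chosen by an adversary. We can add new local atoms $p'$ to the instruction $u_1$, each occurring only in a clause $p'\to h_{u_1}$. Property (P) still holds, the new atoms are never bumped, and any of them can replace $p_*$ in step 1. After adding $O(Kn/\varepsilon)$ of them, a positive first decision on a uniformly random atom starts the long run with probability at least $1-\varepsilon$.

The rules and Definitions 1 and 3 are symmetric in the two signs. Reversing every literal gives a statement about the solver of [11].

**Corollary 1.** *For all $K,n\ge1$ there is a satisfiable set of $O(Kn)$ dual Horn clauses, of shapes $(1,1)$, $(2,1)$ and $(2,0)$, with the following property. A negative run that begins with $\neg p_*$, uses queue propagation, and follows a heuristic with memory $K$ has more than $2^n$ conflicts before it halts.*

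The lower bound also applies to a fixed first-order theory whose ground input is a conjunction of atoms.

**Example 3.** Take the following clauses, where capital letters are variables.
$$\neg \mathit{imp}(X,Y)\vee\neg q(X)\vee q(Y)$$
$$\neg \mathit{and}(X,Y,Z)\vee\neg q(X)\vee\neg q(Y)\vee q(Z)$$
$$\neg \mathit{excl}(X,Y)\vee\neg q(X)\vee\neg q(Y)$$
Select the first literal of each clause and use it as the trigger. No positive literal is selected, so the theory is saturated in the sense of [11]. Describe each clause of $F_{K,n}$ by one ground fact, and generate all triggered instances before the first decision.

The instances form a copy of $F_{K,n}$ in which each clause has one extra literal, false at level 0. These literals do not affect later propagations, decisions or backjump levels. So a solver as in Theorem 1 makes $O(Kn)$ instantiations and then has more than $2^n$ conflicts.

## 6 Polynomial Cases and Classification

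We first show that the lower bound depends on backjumping, on a positive decision, and on a changing decision strategy. Part 1 below is well known [16], and part 2 is due to Lynch and Miner [11].

**Proposition 2.** *Let $S$ be a satisfiable set of Horn clauses with $N$ atoms.*

1. *DPLL with unit propagation and chronological backtracking has at most $N$ conflicts on $S$.*
2. *A run on $S$ in which all decisions are negative has no conflicts.*
3. *Fix an order of the atoms and a preferred value for each atom. A basic run that always gives the first undefined atom its preferred value has at most $N^2$ conflicts.*

*Proof.* Resolvents of Horn clauses are Horn. So by Lemma 1(2), the trail extends to a model whenever Decide applies.

For (1), if a decision leads to a conflict, the opposite value does not. Each conflict therefore fixes another atom for the rest of the run. For (2), a negative decision agrees with the model given by Lemma 1(2), and so does everything it propagates.

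For (3), let $\mu$ be the lexicographically first model for the given order and values. We claim that $M\subseteq\mu$ whenever Decide applies. This holds before the first decision. Suppose it holds when $x$ is decided.

If the decision agrees with $\mu$, so does everything it propagates. Otherwise no model extends the new trail, since all atoms before $x$ already have their values in $\mu$. By Lemma 1(2), a conflict then occurs before the next decision. Learn returns to a prefix of $M$, and propagation from there stays within $\mu$. This proves the claim.

When $x$ is decided, all decisions in $M$ are on earlier atoms. So $M$ is the unit propagation closure, under the current $G$, of the restriction of $\mu$ to the atoms before $x$. If the decision leads to a conflict, the learned clause is unit in $M$, and this closure grows. That can happen at most $N$ times for each $x$. ∎

The proof of (2) also shows that negative decisions propagate only negative literals. Hence phase saving with all initial values false never makes an atom of $F_{K,n}$ true, and has no conflicts. This completes the comparison in the introduction.

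We now return to negative runs, with an arbitrary order of decisions. We need the standard fact that learned clauses are new.

**Lemma 6.** *A basic run never learns a clause that is already in $G$.*

*Proof.* The following invariant holds: for every decision in $M$, the part of $M$ before it is closed for $G$. Decide and Propagate preserve it. So does Learn, because the new clause has two literals that are undefined before any decision that remains. A learned clause is unit in the part of the trail before the decision of the conflict level. By the invariant, it was not in $G$. ∎

A basic run on $N$ atoms therefore has at most $3^N$ conflicts. For fixed $K$, Theorem 1 matches this up to the constant in the exponent.

A *shape class* is a finite set $\Sigma$ of shapes such that $(\pi,\nu)\in\Sigma$ implies $(\pi',\nu')\in\Sigma$ for all $\pi'\le\pi$ and $\nu'\le\nu$. A *$\Sigma$-clause* is a clause whose shape is in $\Sigma$.

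We use the following consequence of a theorem of Chvátal and Szemerédi [5]. There is an $\eta>0$ such that, for all large $n$, some unsatisfiable set of $6n$ three-literal clauses over $n$ atoms has no resolution refutation with fewer than $(1+\eta)^n$ clauses.

**Theorem 2.** *Let $\Sigma$ be a shape class, and consider the following conditions.*

1. *Every shape in $\Sigma$ has $\pi\le1$.*
2. *Every shape in $\Sigma$ has $\pi+\nu\le2$.*
3. *Every shape in $\Sigma$ is $(0,1)$, $(1,1)$, or of the form $(\pi,0)$.*

*If one of them holds, then every negative run on a set of $\Sigma$-clauses has polynomial length. If none holds, then there are sets of $O(n)$ $\Sigma$-clauses on which some negative run has $2^{\Omega(n)}$ conflicts. With a suitable first decision, this run can use queue propagation and either VMTF or VSIDS with any fixed decay factor.*

*Proof.* Let $N$ be the number of atoms. At most $N$ Decide and Propagate steps occur in succession, so for the upper bounds it suffices to count conflicts.

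Under condition 1, a satisfiable set has no conflicts by Proposition 2. On an unsatisfiable set, Decide never applies, by Lemma 1(2).

Clauses with at most two literals are closed under resolution. So under condition 2, Lemma 6 gives $O(N^2)$ conflicts.

Under condition 3, let $d\ge2$ bound the number of literals in a $\Sigma$-clause. Consider all clauses of shape $(0,1)$, $(1,1)$, or $(\pi,0)$ with $\pi\le d$. When two of them are resolved on $x$, one is $\neg x$ or $\neg x\vee y$. The resolvent is obtained from the other by deleting $x$ or replacing it with $y$. So these clauses are closed under resolution, and Lemma 6 gives $O(N^d)$ conflicts.

Now suppose that no condition holds. The failure of condition 1 gives $(2,0)\in\Sigma$. The failure of condition 2 gives a shape $(\pi,\nu)\in\Sigma$ with $\pi+\nu=3$. The failure of condition 3 gives $(2,1)\in\Sigma$ or $(0,2)\in\Sigma$.

**Case 1:** $(2,1)\in\Sigma$. The clauses of Corollary 1 are then $\Sigma$-clauses. Choose $K$ by Proposition 1.

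**Case 2:** $(0,2)\in\Sigma$. Take a set of Chvátal and Szemerédi. For every atom $x$, add an atom $x'$ and the clauses $x\vee x'$ and $\neg x\vee\neg x'$. We may now write $\neg x'$ for $x$ and $x'$ for $\neg x$. In this way we give every original clause the shape $(\pi,\nu)$.

Substituting $\neg x$ for $x'$ turns each clause of the new set into an original clause or a tautology. So the new set also needs resolution refutations of size $2^{\Omega(n)}$. A run that fails after $m$ conflicts yields a refutation with at most $(m+1)N$ resolution steps. Hence every halting run has $2^{\Omega(n)}$ conflicts. ∎

The clauses in condition 3 are known as bounded positive implicative hitting set clauses [6]. They give a third polynomial case in the presence of instantiation too. The Instantiate rule of [11] cuts the trail so that the invariant of Lemma 6 is preserved. An instance of such a clause is again of this kind, or is a tautology. So polynomially many instantiations lead to only polynomially many conflicts.

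## 7 Related Work

Our starting point is the complexity analysis of Lynch and Miner [11], and our rules follow theirs. The completeness of unit propagation for Horn clauses is classical [7]. Schlipf, Annexstein, Franco and Swaminathan [16] use propagation with one step of lookahead to solve Horn and extended Horn formulas.

The usual lower bounds for CDCL come from resolution [3]. Bounds for satisfiable formulas typically lead the solver into a hard unsatisfiable subproblem. Alekhnovich, Hirsch and Itsykson [1] do this for DPLL, and Li, Fleming, Vinyals, Pitassi and Ganesh [10] do it for a model of CDCL. This method cannot apply to Horn clauses, because all their unsatisfiable restrictions are refuted by unit propagation. Mull, Pang and Razborov [13] study CDCL with a fixed order of decisions as a proof system.

The closest lower bound is by Vinyals [17]. His pitfall formulas have short resolution refutations but are exponentially hard for VMTF and certain implementations of VSIDS. We owe to that paper the idea of steering a heuristic through the atoms that a conflict touches. There the heuristic is steered into a hard Tseitin formula. Samar, Vinyals and Ganesh [15, Remark 11] observe that pitfall formulas make such solvers exponentially slower than DPLL with the best choices. Theorem 1 gives an exponential gap against DPLL with any choices. We know of no earlier superpolynomial lower bound for these heuristics on Horn clauses.

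Kučera and Savický [9] construct Horn formulas of linear size for which every equivalent propagation complete formula is exponentially large. Their prime implicates, like our clauses $C_t$, consist of a guard literal and one of two literals for each index. Their result shows that exponentially many clauses are available to be learned. It does not show that a solver will learn them before it finds a model.

Baker [2] observed that dynamic backtracking can interact very badly with variable ordering heuristics. Making a history-based rule simulate a binary counter is a familiar method for pivoting algorithms, for example in Friedmann's work [8].

## 8 Conclusion

Negative decisions are essential to the polynomial bound of Lynch and Miner for Horn clauses. In the solver model of Section 3, with phase saving and VSIDS or VMTF, a positive first decision can start an exponential run, and no restart policy prevents it. For negative runs, we found all shape classes with a polynomial bound. Only one kind of class can be added to Horn and 2SAT.

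Theorem 1 concerns the core CDCL loop, and we have not run experiments. A solver that first tests the all-false assignment solves $F_{K,n}$ at once. Our model also excludes preprocessing, resetting of saved values, chronological backtracking, and rounding of VSIDS scores. For a solver that is meant to be a polynomial decision procedure, Proposition 2 gives three ways to secure the bound on Horn clauses.

Several questions remain. Our construction relies on bumping atoms that are resolved away, and we do not know whether the bound holds when only the atoms of the learned clause are bumped. We also do not know the expected running time on Horn clauses when every decision atom is chosen at random. Finally, it would be useful to extend Theorem 2 from shape classes to arbitrary finite Boolean constraint languages.
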